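\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Out}{\mathcal{O}}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf Offline Change Detection under Oblivious Contamination:\\
A $\log\log n$ Window Threshold for Martingale Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Bhatt, Fang and Li (2022) study mean changes in $n$ observations with martingale noise and conditional second moments at most $\M$. At most an $\eta$ fraction of every window of length at least $k_0$ is corrupted, and their mean estimator has a bias of order $\sqrt{\M\eta}$. We determine when this bias is necessary against an oblivious adversary, who fixes the positions and the unrestricted values of the outliers before the data are drawn. For fixed $\eta<1/2$, the critical value of $k_0$ is $\eta^{-2}\log\log n$, up to universal constant factors. Above it, no algorithm reliably detects a change of size $c\sqrt{\M\eta}$. The standard lower bound constructions need $k_0$ of order $\log n$ for this conclusion. Below it, the mean can be estimated consistently, and changes of vanishing size can be found if they are polynomially far apart. For fixed large $k_0$, the minimax estimation error decays polynomially in $n$, with exponent $\exp(-\Theta(\eta^2k_0))$.
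\end{abstract}

\section{Introduction}
Change detection, which goes back to \citet{Pag54}, asks when the law of a time series has changed. In the offline setting the whole series is available, and one wants the number and the locations of the changes. Outliers limit how small a change can be seen. With second moments at most $\M$ and an $\eta$ fraction of outliers, the usual limit for a change in mean is of order $\sqrt{\M\eta}$, however long the series is \citep{LY21}.

\citet{BFL22} introduced a model with two distinctive features. The inliers need only have martingale noise. The budget of the adversary is local: it applies to every window of length at least $k_0$, where they take $k_0=\Omega(\log n)$. Their scan statistic, built on the influence functions of \citet{Cat12}, has a bias of order $\sqrt{\M\eta}$. They describe the contamination as oblivious, although their proofs do not use this.

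We ask whether obliviousness and the local budget together allow the bias to be removed. The usual lower bound places outliers independently at a constant rate. Such outliers form runs of length proportional to $\log n$, so they violate the budget when $k_0=o(\log n)$. This suggests that the bias disappears below $\log n$, and for bounded observations it does. We show that in the model of \citet{BFL22} the bias persists for exponentially shorter windows, and we find the order of the window length at which it disappears.

\subsection{Main Results}
Fix $\eta\in(0,1/2)$. Suppose that the outliers are chosen before the data are drawn, and that $\eta$, $k_0$ and $\M$ are known. Below, $c$ and $C$ are universal constants and $n$ is large.
\begin{enumerate}
\item If $k_0\ge C\eta^{-2}\log\log n$, the minimax error for the mean is of order $\sqrt{\M\eta}$. A change of size $c\sqrt{\M\eta}$ in the middle of the series cannot be detected (Theorems~\ref{thm:lower} and~\ref{thm:cplower}).
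\item If $k_0\le c\eta^{-2}\log\log n$, an explicit estimator has error at most $\sqrt{\M}\,e^{-(\log n)^{1/3}}$. A scan based on it finds all changes of that size, provided their spacing is at least a fixed power of $n$ (Theorems~\ref{thm:upper} and~\ref{thm:cpupper}).
\end{enumerate}
Both statements come from finite-sample bounds. In the range $k_0=\Omega(\log n)$ of \citet{BFL22}, they show that the bias is optimal up to a universal factor, whatever constant is hidden in $\Omega(\cdot)$.

\subsection{Related Literature}
The closest lower bounds are those of \citet[Lemma 1]{LY21} for offline detection and \citet[Theorem 1]{TCLY26} for online detection. They concern independent data under a time-varying version of the model of \citet{Hub64}. For mean estimation with a global budget, see \citet{LM21}. None of these imposes a window constraint.

Local budgets appear in other problems. \citet{ABLY26} extend the untrusted batches of \citet{QV18} by letting an adversary who sees the data corrupt a fraction of every batch. They obtain square-root error bounds. \citet{DJLSZ25} study communication against a jammer with sliding window constraints. Oblivious and adaptive adversaries are separated in Gaussian mean testing by \citet{CHLLN23}, and shown to be equivalent up to polynomial factors in the sample size by \citet{BV24}. Those two works use i.i.d.\ inliers and a global budget.

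We use several standard tools: testing between two mixtures, estimation by pairwise tests \citep{LeC73,Bir83}, the multilinear extension of the majority function \citep{OD14}, and scanning with adjacent windows \citep{NZ12}. It is also known that moments of grouped observations can identify what single observations cannot \citep{VS19}. To our knowledge, the multiscale construction of Section~\ref{sec:pflower} and the statistic \eqref{eq:F} are new.

\section{Mean Estimation under Oblivious Contamination}
Let $X_1,\dots,X_n$ be real random variables with natural filtration $(\mathcal F_t)$, and let $[n]=\{1,\dots,n\}$. We keep the two conditions of \citet{BFL22}.
\begin{itemize}
\item[\textbf{C1.}] There are numbers $\mu_t$ with $\E[X_t\mid\mathcal F_{t-1}]=\mu_t$ for all $t\in[n]$.
\item[\textbf{C2.}] $\E[X_t^2\mid\mathcal F_{t-1}]\le\M$ for all $t\in[n]$.
\end{itemize}

\subsection{Contamination Model}
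Throughout, $0<\eta<1/2$ and $k_0$ is an integer with $1/\eta\le k_0\le n$. (For smaller $k_0$ no outlier is allowed.) The adversary picks a set $\Out\subseteq[n]$ such that
\begin{equation}\label{eq:budget}
|\Out\cap I|\le\eta|I|\quad\text{for every interval $I\subseteq[n]$ with $|I|\ge k_0$,}
\end{equation}
and real numbers $(z_t)_{t\in\Out}$. We observe $\widetilde X_t=z_t$ for $t\in\Out$ and $\widetilde X_t=X_t$ otherwise. The pair $(\Out,z)$ is deterministic. It may depend on the law of the inliers, but not on their values.

An \emph{instance} is a law satisfying \textbf{C1}--\textbf{C2} together with such a pair. Let $\mathcal R_n$ be the infimum of the $\varepsilon$ for which some estimator has $\PP(|\widehat\mu-\mu|>\varepsilon)\le1/4$ on every instance with $\mu_t\equiv\mu$. Theorem~1 of \citet{BFL22} gives
\begin{equation}\label{eq:catoni}
\mathcal R_n\le\sqrt{2\M\big(n^{-1}\log 8+2\eta\log2\big)}.
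\end{equation}

\textbf{Remark.} \citet{BFL22} also allow outliers that are correlated with the inliers. Our lower bounds hold in that larger model. Our upper bounds do not cover it.

\subsection{The Lower Bound}
\begin{theorem}\label{thm:lower}
Suppose $\eta^2k_0\ge2000$, and let
\[
\theta_n=\frac{\sqrt{\M\eta}}{1000}\;n^{-\exp(-\eta^2k_0/2000)}.
\]
There are two finite mixtures of instances, one with $\mu_t\equiv0$ and one with $\mu_t\equiv\theta_n$, under which the laws of $(\widetilde X_t)_{t\in[n]}$ are within total variation distance $1/n$. In particular, $\mathcal R_n\ge\theta_n/2$.
\end{theorem}

\subsection{Mean Estimation with Majority Polynomials}\label{sec:est}
\begin{theorem}\label{thm:upper}
Let $\alpha=\big(74\,k_0^2\,2^{180\eta^2k_0}\big)^{-1}$ and $\delta\in(0,1)$. In any instance, consider $w$ consecutive indices on which $\mu_t\equiv\mu$. The estimator described below, computed from these observations, satisfies
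\[
|\widehat\mu-\mu|\le32\sqrt{\M}\,\Big(\frac{\log(e/\delta)}{w}\Big)^{\alpha}
\]
with probability at least $1-\delta$.
\end{theorem}

To describe the estimator, rescale so that $\M=1$ and put $\theta=16(\log(e/\delta)/w)^\alpha$. If $\theta>1$, output $0$. Otherwise set
\[
s=\lfloor\eta k_0\rfloor,\quad d=2s+1,\quad N=\lfloor k_0/d\rfloor,\quad m=\lceil30s/N\rceil,\quad t_l=(16/\theta)^{k_02^l}\ \ (l\in[m]).
\]
Note that $3\le d\le k_0$. For candidates $u,v\in[-1,1]$ with $v-u\ge\theta$, define on $\R^d$
\[
G(y)=\sum_{A\subseteq[d]}\sgn(|A|-d/2)\prod_{i\in A}\frac{y_i-u}{v-u}\prod_{i\notin A}\frac{v-y_i}{v-u}.
\]
This multilinear polynomial equals $1$ if $s+1$ of its arguments equal $v$, and $-1$ if $s+1$ of them equal $u$, whatever the other arguments are. So its expectation on $d$ consecutive observations is exactly $1$ when $\mu=v$, and exactly $-1$ when $\mu=u$. However, the outliers can make its variance arbitrarily large, and truncating it introduces a bias. We truncate at $m$ levels and use weights under which these biases are dominated.

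Split $[Nd]$ into consecutive groups $B_1,\dots,B_N$ of size $d$, and let $B_{<j}=B_1\cup\dots\cup B_{j-1}$. Write $\langle x\rangle=\max(1,|x|)$ and $q(x)=\min(\langle x\rangle,t_m^{10})^{3/2}$. Let $[x]_t$ be the projection of $x$ onto $[-t,t]$. For $y\in\R^{Nd}$ and $H\subseteq[Nd]$, let $y^H$ be $y$ with the entries in $H$ replaced by $0$. Define
\begin{equation}\label{eq:F}
\begin{aligned}
F_{l,j}(y,H)&=t_l^{N+1-j}\,\big[G(y^H_{B_j})\big]_{t_l^4}\prod_{i\in B_{<j}\cup H}q(y_i),\\
F(y)&=\sum_{l=1}^m\sum_{j=1}^NF_{l,j}\big(y,\{i:|y_i|>t_l^{10}\}\big).
\end{aligned}
\end{equation}
The estimator has three steps.
\begin{itemize}
\item[i.)] Take $\lfloor w/k_0\rfloor$ disjoint blocks of $Nd$ consecutive observations. Take a grid of $\lceil t_m^2\rceil$ points of $[-1,1]$ that comes within $t_m^{-2}$ of every point of $[-1,1]$.
\item[ii.)] For each pair of grid points with $v-u\ge\theta$, sum $F$ over the blocks. Eliminate $u$ if the sum is positive, and $v$ otherwise.
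\item[iii.)] Output a grid point that was never eliminated, or $0$ if there is none.
\end{itemize}

\begin{corollary}\label{cor:threshold}
Fix $\eta\in(0,1/2)$ and $\M>0$.
\begin{itemize}
\item[(a)] If $k_0\le\frac1{200}\eta^{-2}\log\log n$, then $\mathcal R_n\le\sqrt\M\,e^{-(\log n)^{1/3}}$ for large $n$.
\item[(b)] If $k_0\ge2000\,\eta^{-2}\log\log n$, then $\sqrt{\M\eta}/6000\le\mathcal R_n\le2\sqrt{\M\eta}$ for large $n$.
\item[(c)] If $k_0$ is fixed and $\eta^2k_0\ge\max(2000,\log k_0)$, then all limit points of $\log(1/\mathcal R_n)/\log n$ lie between $e^{-130\eta^2k_0}$ and $e^{-\eta^2k_0/2000}$.
\end{itemize}
\end{corollary}

\section{Offline Change Detection}
\subsection{The Proposed Algorithm}
Let $\widehat\mu(I)$ be the estimator of Theorem~\ref{thm:upper} on the interval $I$, with $\delta=n^{-2}$. Algorithm~\ref{alg:scan} uses the scan statistic
\[
S_w(t)=\big|\widehat\mu\big((t,t+w]\big)-\widehat\mu\big((t-w,t]\big)\big|.
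\]

\begin{algorithm}[h]
\begin{algorithmic}[1]
\STATE \textbf{Input:} $(\widetilde X_t)_{t\in[n]}$, window $w$, threshold $b$, and $\eta,k_0,\M$
\STATE $t\leftarrow w$
\WHILE{$t\le n-w$}
\IF{$S_w(t)>b$}
\STATE report $t$ and set $t\leftarrow t+2w$
\ELSE
\STATE $t\leftarrow t+1$
\ENDIF
\ENDWHILE
\end{algorithmic}
\caption{Change Detection with Majority Polynomials}\label{alg:scan}
\end{algorithm}

\subsection{The Analysis}
Let $0=\tau_0<\tau_1<\dots<\tau_{K+1}=n$, and let $\widehat\tau_1<\dots<\widehat\tau_{\widehat K}$ be the reported points. We assume the following.
\begin{itemize}
\item[\textbf{A1.}] $\mu_t$ is constant on each interval $(\tau_k,\tau_{k+1}]$.
\item[\textbf{A2.}] $\tau_{k+1}-\tau_k\ge3w$ for $0\le k\le K$.
\item[\textbf{A3.}] $|\mu_{\tau_k+1}-\mu_{\tau_k}|>2b$ for $1\le k\le K$.
\end{itemize}

\begin{theorem}\label{thm:cpupper}
Let $b=64\sqrt\M\,(\log(en^2)/w)^\alpha$. On every instance satisfying \textbf{A1}--\textbf{A3}, including those with $K=0$,
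\[
\PP\big(\widehat K=K\text{ and }|\widehat\tau_k-\tau_k|<w\text{ for all }k\in[K]\big)\ge1-1/n.
\]
If $\eta$ and $\epsilon>0$ are fixed, $w\ge n^\epsilon$ and $k_0\le\frac1{200}\eta^{-2}\log\log n$, then $2b<\sqrt\M\,e^{-(\log n)^{1/3}}$ for large $n$.
\end{theorem}

For longer budget windows, even the widest spacing does not help.

\begin{theorem}\label{thm:cplower}
Let $n\ge16$ and $k_0\ge2000\,\eta^{-2}\log\log n$. For every algorithm there is an instance on which $\PP(\widehat K\ne K)\ge\frac12(1-1/n)$. This instance has either no change, or a single change at $\lfloor n/2\rfloor$ of size at least $\sqrt{\M\eta}/3000$.
\end{theorem}

\section{Proofs of Main Results}
We take $\M=1$ throughout. The lower bound has two steps. First, outliers let data of mean zero imitate data of mean $\theta$ on a block, up to a remainder that is exponentially small in the budget. This alone would give a threshold of order $\log n$. Second, we move the remainder onto larger and rarer values. A fixed mixed moment of three coordinates of size $x$ needs only mass $x^{-3}$. An inlier, which may react to the past, can reach size $x'$ with probability of order $(x')^{-2}$. So inliers can carry the remainder from size $x$ to size $x'=x^{3/2}$. Each repetition uses $O(1/\eta)$ more outliers per block, and the remainder decays doubly exponentially.

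\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pflower}
The notation of this subsection is independent of Section~\ref{sec:est}. All measures have finite support.

Call a nonnegative measure on $\R^J$, where $J$ is a finite set of integers, \emph{$\mu$-clean} if it is a multiple of a law with conditional means $\mu$ and conditional second moments at most $1$. Let $\C_\mu(k)$ be the cone of finite sums of measures $\delta_z\otimes\mathbb M$, where $z$ fixes at most $k$ coordinates and $\mathbb M$ is $\mu$-clean on the others. A probability measure in $\C_\mu(k)$ is a mixture of observation laws with mean $\mu$ and at most $k$ deterministic outliers; at the fixed coordinates we set $X_t=\mu$. A product of elements of $\C_\mu(k)$ and $\C_\mu(k')$ on disjoint coordinates lies in $\C_\mu(k+k')$.

Set
\[
r=\lfloor\eta k_0/12\rfloor,\qquad T=\lceil6/\eta\rceil,\qquad L=rT,\qquad m=\lfloor r/(3T)\rfloor.
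\]
Since $2T\le13/\eta$ and $\eta^2k_0\ge2000$, we have
\begin{equation}\label{eq:params}
m\ge\lfloor\eta^2k_0/234\rfloor\ge\eta^2k_0/468,\qquad r\ge300,\qquad L\le r^2.
\end{equation}
Fix $\gamma\in(0,1/2]$ and let $\theta=\gamma/(128\sqrt{2T})$. Put $p=1/(2T)$, $R=\sqrt{T/2}$ and
\[
\nu=(1-p)\delta_0+\tfrac p2(\delta_R+\delta_{-R}).
\]
The second moment of $\nu$ is $pR^2=1/4$.

\begin{lemma}\label{lem:start}
Let $c_0=2^{-r-1}$. For every $J\subseteq[L]$ there is a $\theta$-clean probability measure on $\R^J$ of the form
\[
\PP_J=c_0(1+g_J)\,\nu^{\otimes J}+\mathbb K_J,\qquad |g_J|\le\gamma^r,\qquad\mathbb K_J\in\C_0(r).
\]
\end{lemma}

\begin{proof}
Let $\beta=\gamma/64$, so that $\theta=pR\beta$. Cut $J$, in order, into at most $r$ cells of at most $T$ elements. On one cell, with coordinates $y_1,y_2,\ldots\in\{0,\pm R\}$, define $\ell_0=1$ and
\[
\ell_t=\begin{cases}1+\beta\sgn(y_t)\,\ell_{t-1},&y_t\ne0,\\ 1+(\ell_{t-1}-1)/(1-p),&y_t=0.\end{cases}
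\]
Unrolling the recursion, the final value is $\ell=1+\sum_{j\ge1}\Phi_j$. Here $\Phi_j=0$ if there are fewer than $j$ nonzero entries. Otherwise $\Phi_j$ is $\beta^j(1-p)^{-Z_j}$ times the product of the signs of the last $j$ nonzero entries, where $Z_j$ counts the zeros after the earliest of them. Since $(1-p)^T\ge1/2$, we have $|\Phi_j|\le2\beta^j$. Hence $h:=1-\sum_j|\Phi_j|$ lies in $[1/2,1]$. The same argument gives $\ell_t\ge1/2$ for all $t$.

Integrating over $y_t\sim\nu$ gives
\[
\int\ell_t\,d\nu=\ell_{t-1},\qquad\int y_t\ell_t\,d\nu=\theta\ell_{t-1},\qquad\int y_t^2\ell_t\,d\nu=\tfrac14\le\ell_{t-1}.
\]
So $\ell$ is the density of a $\theta$-clean law. Let $\PP_J$ be the product of these laws over the cells.

Write $\ell=h+\sum_{j\ge1}(\Phi_j+|\Phi_j|)$, and give these summands the degrees $0,1,2,\dots$. The function $h$ does not depend on signs. So it is the density of a $0$-clean measure, with conditional second moments at most $1/2$. For $j\ge1$, split according to the positions $A$ and the values of the last $j$ nonzero entries. On each piece, $\Phi_j+|\Phi_j|$ is a nonnegative constant. The piece is a multiple of a product measure with factors $\nu$ before $\min A$, point masses on $A$, and $\delta_0$ elsewhere. Thus the summand of degree $j$ is the density of an element of $\C_0(j)$.

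Now expand the product over the cells, and group the terms by total degree.
\begin{itemize}
\item The term $H$ of degree $0$ is at least $2c_0$, so $H/2\le H-c_0\le H$. It does not depend on signs, and replacing $H$ by $H-c_0$ at most doubles the conditional second moments. Hence $(H-c_0)\nu^{\otimes J}$ is $0$-clean.
\item The terms of degrees $1,\dots,r$ give an element of $\C_0(r)$.
\item A term of degree $k>r$ is at most $4^r\beta^k\le4^r(2\beta)^{r+1}2^{-k}$. These terms sum to at most $8^r(2\beta)^{r+1}\le c_0\gamma^r$.
\end{itemize}
The first two items define $\mathbb K_J$, and the third defines $c_0g_J$.
\end{proof}

We next add symmetric outliers of $m$ different sizes. Let
\[
\lambda_0=\nu,\qquad x_l=\gamma^{-(3/2)^{l-1}},\qquad\lambda_l=\tfrac12(\delta_{x_l}+\delta_{-x_l})\quad(l\in[m]).
\]
Cut $[L]$ into $T$ consecutive \emph{segments} of length $r$. Let $\Omega$ be the set of labelings $\omega\in\{0,\dots,m\}^L$ in which each nonzero label occurs at most three times in each segment. The number $|\omega|$ of nonzero entries is then at most $3mT\le r$. Put $\Lambda_\omega=\bigotimes_{i\in[L]}\lambda_{\omega_i}$. Write $\Lambda_\omega[j\leftarrow\sigma]$ for this product with its $j$th factor replaced by $\sigma$.

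\begin{lemma}\label{lem:move}
Let $\omega\in\Omega$ with $\omega_j=0$. Let $\sigma$ be a signed measure on $\R$ with mass zero, first moment zero and $|\sigma|\le\lambda_l+\lambda_{l'}$. Let $V$ be the larger of the second moments of $\lambda_l$ and $\lambda_{l'}$. Let $a$ be a function with $|a|\le1$ that does not depend on $y_j$ and depends on at most $2r$ coordinates after $j$. Then
\[
a\,\Lambda_\omega[j\leftarrow\sigma]+\Lambda_\omega[j\leftarrow\lambda_l]+\Lambda_\omega[j\leftarrow\lambda_{l'}]+8V\Lambda_\omega\in\C_0(3r).
\]
\end{lemma}

\begin{proof}
Fix the values of the coordinates with a nonzero label, and of the coordinates after $j$ on which $a$ depends. There are at most $3r$ of them. Now $a$ depends only on coordinates before $j$. The $j$th coordinate has the kernel $a\sigma+\lambda_l+\lambda_{l'}+8V\nu$. This kernel is nonnegative, has constant mass $2+8V$, has first moment zero, and has second moment at most $6V$. Every other free coordinate has conditional law $\nu$. So the measure on the free coordinates is $0$-clean. Sum over the fixed values.
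\end{proof}

\begin{lemma}\label{lem:block}
There are probability measures $\Q_0\in\C_0(3r)$ and $\Q_1\in\C_\theta(r)$ on $\R^L$ within total variation distance $\gamma^{2(3/2)^m}$.
\end{lemma}

\begin{proof}
Let $\rho=1/(mL)$, $\varepsilon=\gamma^r$ and $J_\omega=\{i:\omega_i=0\}$. Note that $1\le\sum_{\omega\in\Omega}\rho^{|\omega|}\le(1+m\rho)^L\le e$. Define
\[
\Q=\sum_{\omega\in\Omega}\rho^{|\omega|}\;\PP_{J_\omega}\otimes\bigotimes_{i\notin J_\omega}\lambda_{\omega_i}\ \in\ \C_\theta(r).
\]
By Lemma~\ref{lem:start},
\begin{equation}\label{eq:Q}
\Q=\mathbb K+c_0\sum_\omega\rho^{|\omega|}\Lambda_\omega+c_0\sum_\omega\rho^{|\omega|}g_{J_\omega}\Lambda_\omega,\qquad\mathbb K\in\C_0(2r).
\end{equation}
We use the first sum to absorb almost all of the second.

For $I\subseteq J_\omega$, let $\Omega(\omega,I)$ be the set of $\omega'\in\Omega$ with $\omega'_i\in\{0,\omega_i\}$ for all $i\notin I$. Say that a signed measure $D$ \emph{costs at most $c$ at $(\omega,I)$} if $D+\Gamma\in\C_0(3r)$ for some nonnegative combination $\Gamma$ of $\{\Lambda_{\omega'}:\omega'\in\Omega(\omega,I)\}$ whose coefficients sum to at most $c$. Costs are subadditive.

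\medskip\noindent\emph{Step 1: expansion.}
The martingale decomposition of a function $f$ under a product of copies of $\nu$ has the form
\[
f=\E f+\sum_i\sgn(y_i)f_i'+\sum_i\big(\mathbf 1\{y_i\ne0\}-p\big)f_i''.
\]
Here $f_i'$ and $f_i''$ depend only on coordinates before $i$, with $|f_i'|\le\|f\|_\infty$ and $|f_i''|\le2\|f\|_\infty$. Apply this to $g_{J_\omega}$, then to each resulting $f_i'$, and then once more to the new functions of that type. We obtain
\[
g_{J_\omega}\Lambda_\omega=\sum_{I\subseteq J_\omega,\ |I|\le3}D_{\omega,I},\qquad D_{\omega,I}=f_I\prod_{i\in I}\sgn(y_i)\;\Lambda_\omega,
\]
with at most $L^3$ terms. Each $f_I$ depends only on coordinates of $J_\omega$ that precede all of $I$. If $|I|=3$, then $|f_I|\le\varepsilon$.

If $|I|\le2$, then $f_I$ is a constant of size at most $\varepsilon$, plus at most $L$ terms $(\mathbf 1\{y_j\ne0\}-p)f''$. In each of these, $|f''|\le2\varepsilon$ and $f''$ depends only on coordinates before $j$. The constant part costs at most $\varepsilon$: add $\varepsilon\Lambda_\omega$, and fix the coordinates in $I$ and outside $J_\omega$. Each other part costs at most $8\varepsilon$, by Lemma~\ref{lem:move} with $\sigma=(\mathbf 1\{y\ne0\}-p)\nu$ and $l=l'=0$. So $D_{\omega,I}$ costs at most $9L\varepsilon$. In this case set $E_{\omega,I}=0$.

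\medskip\noindent\emph{Step 2: raising three coordinates.}
Let $|I|=3$. Put $d_0=4R$ and $d_l=1/x_l$ for $l\ge1$; this sequence decreases. The signed measures $\chi_l=d_l\sgn(y)\lambda_l$ all have mass $0$ and first moment $1$. With $f=f_I/d_0^3$,
\[
D_{\omega,I}=f\cdot\bigotimes_{i\in I}\chi_0\otimes\bigotimes_{i\notin I}\lambda_{\omega_i},\qquad|f|\le\varepsilon.
\]
Keep $f$ fixed. For $l=1,\dots,m$ in turn, change the factors one at a time as follows.
\begin{itemize}
\item[(a)] At each $j$ with $\omega_j=l$ whose segment meets $I$, replace $\lambda_l$ by $\lambda_0$.
\item[(b)] Then, at each $j\in I$, replace $\chi_{l-1}$ by $\chi_l$.
\end{itemize}
There are at most $12m$ replacements in all. The final measure $E_{\omega,I}$ has mass zero and variation norm at most $\varepsilon x_m^{-3}$.

Consider one replacement, at position $j$ in round $l$. Let $\omega'$ have label $0$ at $j$, and label $k$ wherever else the current factor is $\lambda_k$ or $\chi_k$. The old measure minus the new one is
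\[
\varepsilon d_{l-1}^3\;a\,\Lambda_{\omega'}[j\leftarrow\sigma],\qquad
\sigma=\begin{cases}\lambda_l-\lambda_0&\text{in (a)},\\ (\chi_{l-1}-\chi_l)/d_{l-1}&\text{in (b)},\end{cases}
\]
where $a$ is a constant multiple of $f\prod_{i\in I\setminus\{j\}}\sgn(y_i)$ and $|a|\le1$. We check the hypotheses of Lemma~\ref{lem:move}.
\begin{itemize}
\item In both cases $\sigma$ has mass zero and first moment zero. Also $|\sigma|\le\lambda_l+\lambda_{l'}$, with $l'=0$ in (a) and $l'=l-1$ in (b). Thus $V=x_l^2$.
\item The function $a$ does not depend on $y_j$, because $j\notin J_\omega$ in (a) and $j\in I$ in (b). The segment of $j$ meets $I$, so $j>\min I-r$. Hence $a$ depends on at most $r+3$ coordinates after $j$.
\item The labeling $\omega'$, and its two variants with $l$ or $l'$ at $j$, lie in $\Omega(\omega,I)$. Indeed, a nonzero label is placed on $I$ only after all its other occurrences in the segments meeting $I$ have been erased.
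\end{itemize}
So the difference costs at most $10\varepsilon d_{l-1}^3x_l^2$. For $l\ge2$ this equals $10\varepsilon$, because $x_l^2=x_{l-1}^3$. For $l=1$ it equals $640R^3\gamma^{r-2}$. Together with Step 1, and using $m\le L$ and $R^2\le L$, this shows that every $D_{\omega,I}-E_{\omega,I}$ costs at most $10^4L^3\gamma^{r-2}$ at $(\omega,I)$.

\medskip\noindent\emph{Step 3: the total cost.}
Fix $\omega'$ and $I$. If $I\subseteq J_\omega$ and $\omega'\in\Omega(\omega,I)$, then $\omega$ arises from $\omega'$ by erasing the labels on $I$ and then giving nonzero labels to some positions labelled $0$. The sum of $\rho^{|\omega|}$ over such $\omega$ is at most
\[
\rho^{|\omega'|-3}(1+m\rho)^L\le eL^6\rho^{|\omega'|}.
\]
Hence, to bring all the measures $\rho^{|\omega|}(D_{\omega,I}-E_{\omega,I})$ into $\C_0(3r)$, we need $\Lambda_{\omega'}$ with total coefficient at most
\[
L^3\cdot10^4L^3\gamma^{r-2}\cdot eL^6\rho^{|\omega'|}\le4e\,10^4\,r^{24}2^{-r}\rho^{|\omega'|}\le\rho^{|\omega'|},
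\]
by \eqref{eq:params}. The first sum in \eqref{eq:Q} supplies this, and its unused part lies in $\C_0(r)$. Therefore $\Q-E\in\C_0(3r)$, where
\[
E=c_0\sum_{\omega,I}\rho^{|\omega|}E_{\omega,I}.
\]
The measure $E$ has mass zero and variation norm at most $eL^3\varepsilon x_m^{-3}\le x_m^{-3}=\gamma^{2(3/2)^m}$. Divide $\Q-E$ and $\Q$ by their common mass, which is at least $1$, to get $\Q_0$ and $\Q_1$.
\end{proof}

We now prove the theorem. Choose $\gamma=128\sqrt{2T}\,\theta_n$, so that $\theta=\theta_n$. Since $128\sqrt{13}<500$, we have $\gamma\le\frac12n^{-\exp(-\eta^2k_0/2000)}$. By \eqref{eq:params}, $(3/2)^m\ge\exp(\eta^2k_0/2000)$. So the distance in Lemma~\ref{lem:block} is at most $n^{-2}$.

For $i=0,1$, concatenate independent blocks with law $\Q_i$ and keep the first $n$ coordinates. The two resulting laws are within distance $1/n$. Each is a mixture of laws with at most $3r$ deterministic outliers per block. An interval of length $k\ge k_0$ meets at most $k/L+2$ blocks, so it contains at most
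\[
3k/T+6r\le\eta k/2+\eta k_0/2\le\eta k
\]
outliers. Thus \eqref{eq:budget} holds for every component of both mixtures.

Any test between the two mixtures errs with probability at least $\frac12(1-1/n)>1/4$ on some component. An estimate with error below $\theta_n/2$ identifies the mixture, so $\mathcal R_n\ge\theta_n/2$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}
We return to the notation of Section~\ref{sec:est}. By \textbf{C2}, $|\mu|\le1$, so we may assume $\theta\le1$. From the definition of $G$,
\begin{equation}\label{eq:G}
|G(y)|\le\prod_{i=1}^d\frac{|y_i-u|+|v-y_i|}{v-u}\le(4/\theta)^d\prod_{i=1}^d\langle y_i\rangle.
\end{equation}
Also $|F|\le mN\,t_m^{N+4+15k_0}\le t_m^{18k_0}$.

\begin{lemma}\label{lem:test}
Let $Y$ be one block of observations, and let $\E$ denote expectation given all earlier inliers. If $|\mu-v|\le t_m^{-2}$, then $\E F(Y)\ge1/2$. If $|\mu-u|\le t_m^{-2}$, then $\E F(Y)\le-1/2$.
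\end{lemma}

\begin{proof}
We prove the first claim; the second is symmetric. Index the block by $[Nd]$, and let $O$ be its set of outliers. Since $Nd\le k_0$, we have $|O|\le s$. Define
\[
O_l=\{i\in O:|z_i|>t_l^{10}\},\qquad W_{l,j}=t_l^{N+1-j}\prod_{i\in(O\cap B_{<j})\cup O_l}q(z_i)\quad(1\le j\le N+1).
\]
These are deterministic, and $W_{l,N+1}=W_*:=\prod_{i\in O}q(z_i)\ge1$ for every $l$. Let $U=\prod_{i\notin O}\langle X_i\rangle$. Successive conditioning gives $\E U^2\le2^{k_0}$. Put $A=k_02^{k_0}(4/\theta)^{3k_0/2}$. We bound the $(l,j)$ term of $F(Y)$ in three steps.

First, replace $\{i:|Y_i|>t_l^{10}\}$ by $O_l$. The two sets differ only if an inlier exceeds $t_l^{10}$ in size, and then $U^{1/2}>t_l^5$. With either set, the term is at most $W_{l,j}U^{3/2}t_l^4$ in size. So its expectation changes by at most
\[
2W_{l,j}\,t_l^{4}\,t_l^{-5}\,\E U^2\le AW_{l,j}/t_l.
\]

Second, remove the truncation of $G$. We use $|[x]_{t^4}-x|\le|x|^{3/2}/t^2$, the bound \eqref{eq:G}, and the identity $\langle z_i\rangle^{3/2}=q(z_i)$ for $i\in O\setminus O_l$. The expectation changes by at most
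\[
t_l^{-2}(4/\theta)^{3d/2}\,t_lW_{l,j+1}\,\E U^{3/2}\le AW_{l,j+1}/t_l.
\]

Third, the term is now $W_{l,j}\,Z\,G(Y^{O_l}_{B_j})$, where $Z=\prod_{i\in B_{<j}\setminus O}q(X_i)$ and $1\le\E Z\le2^{k_0}$. Condition on everything before $B_j$. By \textbf{C1} and multilinearity, the conditional mean of $G(Y^{O_l}_{B_j})$ is obtained by replacing every inlier by $\mu$. Replacing every inlier by $v$ would give $1$, because $B_j$ has at least $s+1$ inliers. Now $G$ is affine in each coordinate, and \eqref{eq:G} at the values $\pm1$ bounds the slope. Changing one coordinate at a time, the conditional mean is within
\[
d\,t_m^{-2}(4/\theta)^d\prod_{i\in(O\cap B_j)\setminus O_l}q(z_i)
\]
of $1$. So the expectation of the term is at least $W_{l,j}-AW_{l,j+1}/t_l$.

We have $\sum_lA/t_l\le2A/t_1\le2\cdot8^{-k_0}\le1/256$. With $\Sigma=\sum_{l\le m}\sum_{j\le N}W_{l,j}$, the three steps give
\[
\E F(Y)\ge\sum_{l\le m}\sum_{j\le N}\Big(W_{l,j}-\frac A{t_l}(W_{l,j}+2W_{l,j+1})\Big)\ge\Big(1-\frac3{256}\Big)\Sigma-\frac2{256}W_*.
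\]
It remains to show that $\Sigma\ge W_*$. Fix $i\in O$. At the first $l$ with $i\notin O_l$, if there is one, the ratio $\log q(z_i)/\log t_l$ is at most $15$. It halves at each later $l$. Hence
\[
\sum_{l=1}^m\ \sum_{i\in O\setminus O_l}\frac{\log q(z_i)}{\log t_l}\le30s\le mN.
\]
So some $l$ has $\prod_{i\in O\setminus O_l}q(z_i)\le t_l^N$, which says that $W_{l,1}\ge W_*$.
\end{proof}

Since $N\ge k_0/(2d)\ge k_0/(6s)$, we have $m\le180\eta^2k_0+1$. Therefore
\[
t_m^{37k_0}=(16/\theta)^{37k_0^22^m}\le(16/\theta)^{1/\alpha}=w/\log(e/\delta).
\]
In particular $w\ge k_0$, and there are at least $w/(2k_0)$ blocks. Let $\mu^*$ be a grid point nearest to $\mu$. By Lemma~\ref{lem:test} and the Azuma--Hoeffding inequality, a given comparison eliminates $\mu^*$ with probability at most
\[
\exp\Big(-\frac{\lfloor w/k_0\rfloor}{8\,t_m^{36k_0}}\Big)\le\exp\big(-t_m^2\log(e/\delta)\big)\le\delta e^{-t_m^2}.
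\]
At most $2t_m^2$ comparisons involve $\mu^*$, so it survives with probability at least $1-\delta$. In that case every grid point at distance at least $\theta$ from $\mu^*$ is eliminated, and $|\widehat\mu-\mu|\le\theta+t_m^{-2}\le2\theta$.\qed

\medskip
\textbf{Remark.} Suppose that all observations are bounded by a known constant $B\ge1$, and that $k_0=o(\log n)$. For fixed $\theta$, \eqref{eq:G} gives $|G|\le(4B/\theta)^d=n^{o(1)}$. The same comparisons then work with $G$ in place of $F$, on a grid of mesh $(2d)^{-1}(4B/\theta)^{-d}$. So the mean is consistently estimable. Unbounded values are therefore necessary for the $\log\log n$ threshold.

\subsection{Proof of Corollary~\ref{cor:threshold}}
In (a), $2^{180\eta^2k_0}\le(\log n)^{0.63}$ and $k_0=O(\log\log n)$. Hence
\begin{equation}\label{eq:alpha}
\alpha\log n\ge(\log n)^{0.35}\quad\text{for large }n,
\end{equation}
and Theorem~\ref{thm:upper} with $w=n$ and $\delta=1/4$ gives the claim. In (b), $\theta_n\ge\sqrt{\M\eta}/(1000e)$, so the claim follows from Theorem~\ref{thm:lower} and \eqref{eq:catoni}. In (c), $1/\alpha\le e^{130\eta^2k_0}$, and we apply Theorems~\ref{thm:lower} and~\ref{thm:upper}.\qed

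\subsection{Proof of Theorem~\ref{thm:cpupper}}
By Theorem~\ref{thm:upper} and a union bound, with probability at least $1-1/n$ the estimator has error at most $b/2$ on every interval of length $w$ with constant mean. On this event, $S_w(t)\le b$ unless $|t-\tau_k|<w$ for some $k\in[K]$. Also $S_w(\tau_k)>b$ for $k\in[K]$, by \textbf{A3}.

Suppose the scan is at a point $t\le\tau_k$ with $t\ge\tau_{k-1}+w$, as it is initially for $k=1$. If $k\le K$, its next report lies in $(\tau_k-w,\tau_k]$. It then resumes in $(\tau_k+w,\tau_k+2w]$, which precedes $\tau_{k+1}$ by \textbf{A2}. If $k=K+1$, it makes no further report. The first claim follows by induction on $k$. The second follows from \eqref{eq:alpha}.\qed

\subsection{Proof of Theorem~\ref{thm:cplower}}
The assumptions give $\eta^2k_0\ge2000$ and $\theta_n\ge\sqrt{\M\eta}/3000$. Let the first $\lfloor n/2\rfloor$ observations be uncorrupted zeros, and fill the rest with the blocks from the proof of Theorem~\ref{thm:lower}. The budget \eqref{eq:budget} still holds. One mixture has no change, and the other has one change of size $\theta_n$. Their distance is at most $1/n$, so the two probabilities of $\widehat K\ne K$ sum to at least $1-1/n$. Some component has the stated error.\qed

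\section{Conclusion}
For martingale noise and oblivious outliers of unrestricted size, the bias $\sqrt{\M\eta}$ is unavoidable when the budget window exceeds a constant multiple of $\eta^{-2}\log\log n$. It vanishes when the window is below a smaller multiple. We have not optimized the constants, and the estimator serves to locate the threshold rather than for practical use.

Three questions remain open here: whether the threshold has a sharp constant, where it lies for independent inliers, and how it changes when the outliers may depend on the recent past.

\end{document}
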